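\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Domain-uniform stabilizability on large Lipschitz domains]{Domain-uniform stabilizability of the wave equation on large Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the domain-uniform stabilizability of the wave equation by a fixed control weight on $\R^d$ depends on the shape of the domains. We consider all domains that are Lipschitz with a given, arbitrarily large constant on a sufficiently large scale. For Dirichlet conditions and a regular weight (for instance a bounded, uniformly continuous one), the shape is irrelevant: domain-uniform stabilizability in $H^1_0\times L^2$ holds if and only if the square of the weight has a uniformly positive mean on all long line segments. If both the control and the observation weight are of this kind, perturbations in optimal control decay exponentially in space, uniformly over these domains. For Neumann conditions and $d\ge2$, the shape is decisive. We construct a $C^1$ domain that traps waves at one boundary point, and deduce that a continuous weight is domain-uniformly stabilizing only if it is bounded away from zero.
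\end{abstract}
\maketitle

\section{Introduction}
When a large system is controlled optimally, an error committed in one place should have little effect far away. Such locality has been proved for optimization problems on graphs \cite{SAZ} and for elliptic and parabolic equations \cite{GSW}. It is the spatial counterpart of the exponential sensitivity in time behind the turnpike property \cite{GSS}.

G\"ottlich, Oppeneiger, Schaller and Worthmann \cite{GOSW} derived spatial decay for general evolution equations on a family of bounded Lipschitz domains in $\R^d$. Their main hypothesis is \emph{domain-uniform} stabilizability and detectability. They examine it for transport and wave equations on intervals, where the decisive condition on the control set $\Omega_c$ is
\begin{equation}\label{eq:1d}
|\Omega_c\cap I|\ge c_1|I|-c_0\qquad\text{for all intervals }I.
\end{equation}
An interval has a size but no shape, so a new question arises for $d\ge2$. \emph{If the actuators are laid out once and for all in $\R^d$, does domain-uniform stabilizability depend on the shape of the domains that are cut out of this layout?}

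On a single smooth domain, the control of waves is governed by the geometric control condition on reflected rays \cite{BLR}. This theory has been extended to $C^3$ and then to $C^2$ boundaries \cite{Burq,BDL}. On the whole space, Burq and Joly \cite{BJ} proved exponential decay for the Klein--Gordon equation with a uniformly continuous damping whose means over long rays are uniformly positive. These results do not answer our question, since a Lipschitz boundary may be rough at the scale of every wavelength and has no law of reflection. Multiplier methods tolerate low regularity (see \cite{EIMO} for recent work), but they impose stronger conditions on the control set than the ray condition \cite{Miller}.

Our first result, Theorem~\ref{thm:D}, concerns Dirichlet conditions and control weights that are regular in the sense of Definition~\ref{def:weight}. It shows that \eqref{eq:1d}, imposed on every straight line, is necessary and sufficient for stabilizability uniformly over all domains that are $M$-Lipschitz on a large enough scale. The constant $M$ is arbitrary, and the scale depends on $M$ and on the weight. In particular, all large dilates of any bounded Lipschitz domain are covered. To our knowledge, no necessary and sufficient geometric condition was known for waves in such a class of domains. The proof uses no reflected rays. Its main step is that, above a Lipschitz graph, the normalized derivatives of an approximate eigenfunction are close to approximate eigenfunctions, although they violate the boundary condition.

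Our second result, Theorem~\ref{thm:N}, shows that this fails for Neumann conditions when $d\ge2$, already for the translates and dilates of one $C^1$ domain. A continuous control weight must then be bounded away from zero.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:decay} adapts the decay estimate of \cite{GOSW} to it. Sections~\ref{sec:D} and~\ref{sec:N} treat Dirichlet and Neumann conditions. Two standard arguments are given in the appendices.

\subsection{Nomenclature}
The space variable is $\omega\in\R^d$, and $\Bl(y,R)$ is an open ball. Unless indicated otherwise, $\n{\cdot}$ and $\scp{\cdot}{\cdot}$ refer to complex $L^2$, with the inner product linear in its first argument. Functions in $H_0^1$ are extended by zero to $\R^d$. For functions of $t\in[0,T]$ with values in a Hilbert space, $\n{\cdot}_2$ is the $L^2$ norm and $\n{\cdot}_{2\wedge\infty}$ is the larger of the $L^2$ and $L^\infty$ norms. We set $\n f_{1+2}:=\inf\{\n{f_1}_{L^1}+\n{f_2}_{L^2}:f=f_1+f_2\}$. The letter $c$ denotes positive constants that may change from line to line.

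\section{Problem statement}\label{sec:problem}

\begin{definition}[Lipschitz domains on a given scale]
An \emph{$M$-epigraph} with direction $e_*$, $|e_*|=1$, is a set $\{y+te_*:y\perp e_*,\ t>g(y)\}$, where $g:e_*^\perp\to\R$ is $M$-Lipschitz. For $M,R>0$, the family $\Oc(M,R)$ consists of all bounded domains $\Omega$ such that, for each $y\in\R^d$, some $M$-epigraph $G_y$ satisfies $\Omega\cap\Bl(y,R)=G_y\cap\Bl(y,R)$. A family of domains is \emph{exhausting} if every ball is contained in one of its members.
\end{definition}

Every bounded Lipschitz domain $D$ belongs to some $\Oc(M,r)$, and then $\omega_0+LD\in\Oc(M,R)$ for all $\omega_0\in\R^d$ and $L\ge R/r$. If $D$ is $C^1$, any $M>0$ can be used. Each $\Oc(M,R)$ contains all large balls and is therefore exhausting.

\begin{definition}[Weights]\label{def:weight}
A \emph{weight} is a bounded Borel function $b:\R^d\to[0,\infty)$. It is \emph{regular} if for each $\eta>0$ there are uniformly continuous weights $b_-\le b\le b_+$ with $\int_I(b_+^2-b_-^2)\le\eta$ for all line segments $I$ of length one. It satisfies the \emph{line condition} if there are $c_0,c_1>0$ with
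\begin{equation}\tag{LC}\label{LC}
\int_Ib^2\ge c_1|I|-c_0\qquad\text{for all line segments }I\subset\R^d.
\end{equation}
\end{definition}

Condition \eqref{LC} holds if and only if there are $\ell,\gamma>0$ such that
\begin{equation}\label{eq:mean}
\frac1\ell\int_0^\ell b(\omega+t\theta)^2\,\mathrm dt\ge\gamma\qquad\text{for all }\omega\in\R^d,\ |\theta|=1.
\end{equation}
Uniformly continuous weights are regular. So is the characteristic function of a union of balls of equal radius with uniformly separated centers. Indeed, a unit segment meets a bounded number of the shells of width $\delta$ around the spheres, each in a set of length $O(\sqrt\delta)$.

Let $H=H_\Omega\ge0$ be the Dirichlet or Neumann realization of $-\Delta$, defined by its quadratic form. The state space is $X_\Omega=H_0^1(\Omega)\times L^2(\Omega)$ or $H^1(\Omega)\times L^2(\Omega)$, respectively, with
\[
\n{(w,v)}_X^2=\n w^2+\n{\nabla w}^2+\n v^2 .
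\]
The term $\n w^2$ makes displacement feedbacks bounded uniformly in $\Omega$. The controlled wave equation
\begin{equation}\label{eq:wave}
w_{tt}=\Delta w+bu
\end{equation}
reads $\dot x=Ax+Bu$ with $A(w,v)=(v,-Hw)$ and $Bu=(0,bu)$, $u\in L^2(\Omega)$. A second weight $b_o$ defines the output $C(w,v)=(b_ow,b_ov)\in L^2(\Omega)^2$. For fixed $\alpha>0$ we consider
\begin{equation}\tag{$\mathrm{OCP}_\Omega^T$}\label{OCP}
\begin{gathered}
\min_{(x,u)}\ \frac12\int_0^T\n{C(x-x^{\rm ref})}^2+\alpha^2\n u^2\,\mathrm dt\\
\text{s.t.}\quad\dot x=Ax+Bu+f,\quad x(0)=x^0 .
\end{gathered}
\end{equation}

\begin{definition}[{\cite{GOSW}}]\label{def:stab}
The pair $(A,B)$ is \emph{domain-uniformly stabilizable} in a family $\Oc$ if there are $N_0,k_0>0$ and operators $F_\Omega\in L(X_\Omega,L^2(\Omega))$ with
\[
\n{F_\Omega}\le N_0,\qquad\n{e^{t(A+BF_\Omega)}}\le N_0e^{-k_0t}\qquad\text{for all }\Omega\in\Oc,\ t\ge0.
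\]
The pair $(A,C)$ is \emph{domain-uniformly detectable} if $(A^*,C^*)$ is domain-uniformly stabilizable.
\end{definition}

\section{Exponential decay of optimal solutions in space}\label{sec:decay}
Suppose that the optimality system of \eqref{OCP} is perturbed by $\varepsilon_1,\varepsilon_3\in L^1(0,T;X_\Omega)$ and $\varepsilon_2,\varepsilon_4\in X_\Omega$. The errors in state and adjoint state solve, in the mild sense,
\begin{equation}\label{eq:error}
\begin{aligned}
-\delta\dot p&=A^*\delta p-C^*C\,\delta x+\varepsilon_1,&\delta p(T)&=\varepsilon_2,\\
\delta\dot x&=A\,\delta x+\alpha^{-2}BB^*\delta p+\varepsilon_3,\qquad&\delta x(0)&=\varepsilon_4,
\end{aligned}
\end{equation}
and $\delta u=\alpha^{-2}B^*\delta p$. For $\omega_*\in\R^d$ let $\rho(\omega)=(1+|\omega-\omega_*|^2)^{1/2}$, and let $W_\mu$ be multiplication by $e^{\mu\rho}$ on $X_\Omega$. In the Dirichlet case, $W_\mu^*$ is also multiplication by $e^{\mu\rho}$ once adjoint variables are regarded as elements of $H^{-1}\times L^2$.

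\begin{proposition}\label{prop:decay}
Consider Dirichlet conditions and a family $\Oc$ of bounded domains in which $(A,B)$ is domain-uniformly stabilizable and $(A,C)$ is domain-uniformly detectable. There are $\mu_0,K>0$ such that for all $\Omega\in\Oc$, $T>0$, $\omega_*\in\R^d$ and $0\le\mu\le\mu_0$,
\begin{multline}\label{eq:decay}
\n{W_\mu\delta x}_{2\wedge\infty}+\n{W_\mu^*\delta p}_{2\wedge\infty}+\n{e^{\mu\rho}\delta u}_{2\wedge\infty}\\
\le K\big(\n{W_\mu^*\varepsilon_1}_{1+2}+\n{W_\mu^*\varepsilon_2}_X+\n{W_\mu\varepsilon_3}_{1+2}+\n{W_\mu\varepsilon_4}_X\big).
\end{multline}
\end{proposition}

This is the sensitivity theorem of \cite{GOSW}, transferred from the state space $L^2(\Omega)$ to $X_\Omega$. The proof is in Appendix~\ref{app:decay}. The remaining sections determine when its hypotheses hold.

\section{Domain-uniform stabilizability with Dirichlet boundary conditions}\label{sec:D}
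For a frequency $\lambda\ge0$ we write
\[
m:=\max\{1,\lambda\},\qquad Z:=m^{-1}(H-\lambda^2).
\]
For $w\in D(H)$ we have
\begin{equation}\label{eq:grad}
m^{-2}\n{\nabla w}^2=\frac{\lambda^2}{m^2}\n w^2+\frac1m\scp{Zw}w,\qquad m^{-1}\n{\nabla w}\le\n w+\n{Zw}.
\end{equation}
Both our positive and our negative results rest on the Hautus inequality
\begin{equation}\label{eq:hautus}
\n w\le K\big(\n{Zw}+\n{bw}\big)\qquad\text{for all }w\in D(H).
\end{equation}

\subsection{Motivational examples and negative results}

\begin{lemma}\label{lem:nec}
For either boundary condition, let $(A,B)$ be domain-uniformly stabilizable in $\Oc$. Then there are $K,\lambda_0\ge1$ such that \eqref{eq:hautus} holds for all $\Omega\in\Oc$ and $\lambda\ge\lambda_0$.
\end{lemma}
\begin{proof}
The resolvent of $(A+BF_\Omega)^*$ is bounded by $N_0/k_0$ on $i\R$. Hence $\n z_X\le c(\n{(i\lambda+A^*)z}_X+\n{B^*z})$ for $z\in D(A^*)$. We have $A^*(w,v)=(-v+(1+H)^{-1}v,(1+H)w)$. For $\lambda\ge1$ and $z=(w/(i\lambda),w)$ this gives $B^*z=bw$ and
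\[
(i\lambda+A^*)z=\big((1+H)^{-1}w,\ -iZw-i\lambda^{-1}w\big).
\]
The $H^1$ norm of the first component is $\n{(1+H)^{-1/2}w}$. Splitting the spectrum of $H$ at $\lambda^2/2$ bounds it by $2\lambda^{-1}(\n w+\n{Zw})$. The terms $\lambda^{-1}\n w$ are absorbed for large $\lambda$.
\end{proof}

\begin{example}[Equidistant actuators]
In the plane, let $b$ be the characteristic function of the discs of radius $r<1/2$ around the points of a lattice with minimal distance one. For the square lattice, \eqref{LC} fails, because some lines miss all discs. For the triangular lattice it holds if $r>\sqrt3/4$. Indeed, a line is either dense modulo the lattice or runs parallel to a row of lattice points at distance at most $\sqrt3/4$. So every line enters a disc, and compactness gives \eqref{eq:mean}.
\end{example}

The next two examples show that neither the bound on the Lipschitz constant nor the regularity of the weight can be dropped from our theorem.

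\begin{example}[Unbounded Lipschitz constants]
Let $d\ge2$ and let $b$ vanish on $[-2r,2r]^d$. Suppose that, for arbitrarily large $M$, the family $\Oc$ contains a domain that agrees on this cube with $\{\omega_d>M(|\omega_1|-r)\}$. For $\cos(\lambda r)=0$ and $0\ne\varphi\in C_c^\infty((-r,r)^{d-1})$, define
\[
w=\cos\Big(\frac{\lambda r\,\omega_1}{r+\omega_d/M}\Big)\varphi(\omega_2,\dots,\omega_d)
\]
in the cube and $w=0$ elsewhere. Then $w\in D(H)$ and $bw=0$. As $M\to\infty$, the ratio $\n{Zw}/\n w$ tends to $\lambda^{-1}\n{\Delta\varphi}/\n\varphi$. Since $\lambda$ can be arbitrarily large, Lemma~\ref{lem:nec} excludes domain-uniform stabilizability.
\end{example}

\begin{example}[An irregular weight]
In the plane, let $b=0$ on the annuli $\big||\omega|-2^n\big|\le8^{-n}$, $n\ge1$, and $b=1$ elsewhere. A line meets the $n$-th annulus in length at most $4\cdot2^{-n}$, so \eqref{LC} holds. But the whispering gallery eigenfunctions of the disc $\Bl(0,2^n)$ concentrate on its boundary. By Lemma~\ref{lem:nec}, equation \eqref{eq:wave} is not stabilizable on any of these discs.
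\end{example}

\subsection{Characterization of the stabilizing control weights}

\begin{thm}[Independence of the shape]\label{thm:D}
Consider \eqref{eq:wave} with Dirichlet conditions and a regular weight $b$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $M>0$ there is $R=R(b,M)$ such that, for each $k>0$, the feedback
\begin{equation}\label{eq:feedback}
u=-b\,(2kw_t+k^2w)
\end{equation}
is domain-uniformly stabilizing in $\Oc(M,R)$.
\item[(ii)] The pair $(A,B)$ is domain-uniformly stabilizable in some exhausting family of bounded domains.
\item[(iii)] The weight $b$ satisfies the line condition \eqref{LC}.
\end{itemize}
\end{thm}

The law \eqref{eq:feedback} is the one used on intervals in \cite{GOSW}, whereas (ii) admits arbitrary nonlocal feedbacks. Thus, if a regular weight works on all large balls by any means, then a pointwise feedback works on all large dilates of every bounded Lipschitz domain.

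We prepare the proof by establishing \eqref{eq:hautus} on epigraphs. The first lemma is a form of Rellich's identity, whose sign on epigraphs is well known from rough surface scattering \cite{CWM}. We derive it by translations along a cone, as in \cite{Savare}, which avoids boundary traces. Put $M_*:=\sqrt{1+M^2}$.

\begin{lemma}\label{lem:rellich}
Let $G$ be an $M$-epigraph with direction $e_*$, and let $\lambda\ge0$. For $e\in\R^d$ and $v,y\in D(H_G)$ define the Hermitian form
\[
q_e(v,y):=m^{-1}\big(\scp{Zv}{\partial_ey}+\scp{\partial_ev}{Zy}\big),\qquad\partial_e:=e\cdot\nabla .
\]
Then $0\le q_{e_*}(v,v)\le2\n{Zv}(\n v+\n{Zv})$, and for $|e|=1$,
\[
|q_e(v,y)|\le M_*\,q_{e_*}(v,v)^{1/2}\,q_{e_*}(y,y)^{1/2}.
\]
\end{lemma}
\begin{proof}
Since $\partial_e$ is skew-symmetric on $H_0^1(G)$, we have $m^2q_e(v,v)=2\operatorname{Re}\scp{Hv}{\partial_ev}$. Suppose that $e$ lies in the cone $e\cdot e_*\ge M|e-(e\cdot e_*)e_*|$. Then $G+te\subset G$ for $t>0$, so $v^t:=v(\cdot-te)$ belongs to $H_0^1(G)$. As $\n{\nabla v^t}=\n{\nabla v}$,
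\[
0\le\n{\nabla(v-v^t)}^2=2\operatorname{Re}\scp{\nabla v}{\nabla(v-v^t)}=2\operatorname{Re}\scp{Hv}{v-v^t}.
\]
Dividing by $t$ and letting $t\to0$ gives $q_e(v,v)\ge0$.

For any unit vector $e$, the vectors $M_*e_*\pm e$ lie in the cone. Since $q_e$ is linear in $e$, we get $|q_e(v,v)|\le M_*q_{e_*}(v,v)$, and polarization gives the bound on $q_e(v,y)$. The upper bound on $q_{e_*}(v,v)$ follows from \eqref{eq:grad}.
\end{proof}

The derivative of a function in $D(H_G)$ need not vanish on $\partial G$, and need not even lie in $H^1(G)$. The next lemma repairs both defects at a cost that is uniform in the frequency.

\begin{lemma}[Derivatives of quasimodes]\label{lem:key}
Let $G$ be an $M$-epigraph, $\lambda\ge0$ and $0<\eta\le1$. Let $v\in D(H_G)$ satisfy $\n v\le1$ and $\n{Zv}\le\eta$. For each unit vector $e$ there is $\tilde v\in D(H_G)$ with
\[
\n{\tilde v-m^{-1}\partial_ev}\le6M_*\eta^{1/4},\qquad\n{Z\tilde v}\le2\eta^{1/2}.
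\]
\end{lemma}
\begin{proof}
Put $g=m^{-1}\partial_ev$, $\delta=\eta^{1/2}$ and $\tilde v=-i\delta(Z-i\delta)^{-1}g$. By \eqref{eq:grad} we have $\n g\le2$, so $\n{Z\tilde v}\le2\delta$. Moreover, $g-\tilde v=Z(Z-i\delta)^{-1}g$.

Let $f\in L^2(G)$ with $\n f=1$, and put $y=(Z+i\delta)^{-1}f$. Then $\n y\le1/\delta$, $\n{Zy}\le1$ and $m^{-1}\n{\nabla y}\le2/\delta$. We compute
\[
\scp{g-\tilde v}f=\scp g{Zy}=q_e(v,y)-m^{-1}\scp{Zv}{\partial_ey}.
\]
Lemma~\ref{lem:rellich} gives $q_{e_*}(v,v)\le4\eta$ and $q_{e_*}(y,y)\le4/\delta$. Therefore
\[
|\scp{g-\tilde v}f|\le4M_*\sqrt{\eta/\delta}+2\eta/\delta\le6M_*\eta^{1/4}.\qedhere
\]
\end{proof}

Because Lemma~\ref{lem:key} can be iterated, it allows us to sort quasimodes by their direction of propagation. We do this in a limit space of the kind introduced by Berberian \cite{Berberian}. The resulting operators play the role of the asymptotic velocity in scattering theory \cite{DG}.

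\begin{proposition}\label{prop:epi}
Let $b$ be a uniformly continuous weight satisfying \eqref{LC}, and let $M>0$. There is $K$ such that \eqref{eq:hautus} holds on every $M$-epigraph for every $\lambda\ge0$.
\end{proposition}
\begin{proof}
Otherwise there are $M$-epigraphs $G_n$, frequencies $\lambda_n$ with associated $m_n$ and $Z_n$, and $w_n\in D(H_{G_n})$ such that
\begin{equation}\label{eq:contra}
\n{w_n}=1,\qquad\n{Z_nw_n}\to0,\qquad\n{bw_n}\to0.
\end{equation}
We may assume $\lambda_n\to\lambda_\infty\in[0,\infty]$. Put $\sigma=\lim\lambda_n/m_n$.

\emph{Step 1: the limit space.} Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Call $v=(v_n)$ a \emph{quasimode} if $v_n\in D(H_{G_n})$, $\sup_n\n{v_n}<\infty$ and $\n{Z_nv_n}\to0$. Equip the quasimodes with the semi-inner product $\scp vy_{\mathcal Q}=\lim_{\mathcal U}\scp{v_n}{y_n}$. Dividing out the null vectors and completing gives a Hilbert space $\mathcal Q$. It contains the unit vector $w=(w_n)$.

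\emph{Step 2: momentum operators.} By Lemma~\ref{lem:key}, for each quasimode $v$ and $j=1,\dots,d$ there is a quasimode $v^j$ with
\begin{equation}\label{eq:Pj}
\n{v_n^j+im_n^{-1}\partial_jv_n}\to0.
\end{equation}
Set $P_jv:=v^j$. By \eqref{eq:grad}, $\sum_j\n{P_jv}_{\mathcal Q}^2=\sigma^2\n v_{\mathcal Q}^2$. So $P_j$ is well defined and extends to a bounded operator on $\mathcal Q$. For $v_n,y_n\in H^1(\R^d)$, Plancherel's theorem gives
\[
\scp{-i\partial_jv_n}{y_n}=\scp{v_n}{-i\partial_jy_n},\qquad\scp{\partial_jv_n}{\partial_ly_n}=\scp{\partial_lv_n}{\partial_jy_n}.
\]
The first identity shows that $P_j$ is self-adjoint. The second gives $\scp{P_jv}{P_ly}_{\mathcal Q}=\scp{P_lv}{P_jy}_{\mathcal Q}$. Hence
\begin{equation}\label{eq:algebra}
P_j=P_j^*,\qquad P_jP_l=P_lP_j,\qquad\sum_jP_j^2=\sigma^2 .
\end{equation}

\emph{Step 3: the case $\lambda_\infty<\infty$.} By \eqref{eq:Pj}, the identity $\sum_jP_j^2w=\sigma^2w$ means that
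\[
\lim_{\mathcal U}\Big\lVert-im_n^{-1}\sum_j\partial_jw_n^j-\sigma^2w_n\Big\rVert=0.
\]
Replacing $w_n^j$ by $-im_n^{-1}\partial_jw_n$ causes an error that tends to zero in $H^{-1}(\R^d)$. Thus $\lim_{\mathcal U}\n{(\Delta+\lambda_\infty^2)w_n}_{H^{-1}(\R^d)}=0$, where $\Delta$ now acts on the whole space. If $\Pi$ denotes the Fourier projection onto $\{|\xi|\le\lambda_\infty+1\}$, it follows that $\lim_{\mathcal U}\n{w_n-\Pi w_n}=0$.

By \eqref{eq:mean} and Fubini's theorem, the set $E=\{b^2\ge\gamma/2\}$ occupies a fixed positive fraction of every cube of side $\ell$. For such a set, the Logvinenko--Sereda theorem \cite{Kovrijkine} states that $\n f\le c\n f_{L^2(E)}$ for all $f\in L^2(\R^d)$ with Fourier support in a given ball. Hence $\n{\Pi w_n}\le c\n{b\,\Pi w_n}$, which contradicts \eqref{eq:contra}.

\emph{Step 4: the case $\lambda_\infty=\infty$.} Now $\sigma=1$. Each bounded real function $\psi$ defines a self-adjoint operator $\Phi(\psi)$ on $\mathcal Q$ through
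\[
\scp{\Phi(\psi)v}y_{\mathcal Q}=\lim_{\mathcal U}\scp{\psi v_n}{y_n}.
\]
The map $\Phi$ is linear and order preserving, and $\Phi(1)=1$. If $\psi$ is also Lipschitz, then
\[
\scp{-i\psi\,\partial_jv_n}{y_n}-\scp{\psi v_n}{-i\partial_jy_n}=i\scp{(\partial_j\psi)v_n}{y_n}=O(1).
\]
Dividing by $m_n\to\infty$ shows that $\Phi(\psi)$ commutes with $P_j$. By uniform approximation, the same holds for $\psi=a:=b^2$. Therefore $\mathcal N:=\ker\Phi(a)$ is invariant under all $P_j$. By \eqref{eq:contra}, it contains $w\ne0$.

Next, let $\varphi$ be real, smooth and bounded with bounded gradient. Then $\varphi v_n,\varphi y_n\in H_0^1(G_n)$, and
\[
\scp{Z_nv_n}{\varphi y_n}-\scp{\varphi v_n}{Z_ny_n}=m_n^{-1}\int\nabla\varphi\cdot\big(\overline{y_n}\,\nabla v_n-v_n\nabla\overline{y_n}\big).
\]
The left side tends to zero, so
\begin{equation}\label{eq:flux}
\sum_j\big(\Phi(\partial_j\varphi)P_j+P_j\Phi(\partial_j\varphi)\big)=0.
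\end{equation}

By \eqref{eq:algebra}, the restrictions of $P_1,\dots,P_d$ to $\mathcal N$ have a joint spectral measure on the unit sphere. Choose $\theta$ in its support. There are unit vectors $z_l\in\mathcal N$ with $(P_j-\theta_j)z_l\to0$ for all $j$. Then \eqref{eq:flux} yields
\begin{equation}\label{eq:last}
\scp{\Phi(\theta\cdot\nabla\varphi)z_l}{z_l}_{\mathcal Q}\to0\qquad(l\to\infty).
\end{equation}
Let $\tilde a$ be a mollification of $a$ by a nonnegative kernel with $\n{\tilde a-a}_\infty\le\gamma/2$. Its means over segments of length $\ell$ are still at least $\gamma$. The function
\[
\varphi(\omega)=\frac1\ell\int_0^\ell(\ell-t)\,\tilde a(\omega+t\theta)\,\mathrm dt
\]
is admissible in \eqref{eq:flux}, and
\[
\theta\cdot\nabla\varphi(\omega)=\frac1\ell\int_0^\ell\tilde a(\omega+t\theta)\,\mathrm dt-\tilde a(\omega)\ge\frac\gamma2-a(\omega).
\]
Since $\Phi(a)z_l=0$, the quantity in \eqref{eq:last} is at least $\gamma/2$. This is a contradiction.
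\end{proof}

The passage from a Hautus inequality to exponential stability is classical, cf.\ \cite{Liu}. We need it with uniform constants.

\begin{lemma}\label{lem:stab}
Consider Dirichlet conditions and a weight $b$ satisfying \eqref{LC}. Suppose that \eqref{eq:hautus} holds with one constant $K$ for all $\Omega\in\Oc$ and $\lambda\ge0$. Then, for each $k>0$, the feedback \eqref{eq:feedback} is domain-uniformly stabilizing in $\Oc$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
\textbf{(iii) $\Rightarrow$ (i).} For $\eta<c_1$, the minorant $b_-$ from Definition~\ref{def:weight} satisfies \eqref{LC}. Proposition~\ref{prop:epi} gives \eqref{eq:hautus} on all $M$-epigraphs for $b_-$, and hence for $b$.

Fix a real $\varphi\in C_c^\infty(\Bl(0,1))$ with $\int\varphi^2=1$, and put $\varphi_y=R^{-d/2}\varphi((\cdot-y)/R)$ for $R\ge1$. Let $\Omega\in\Oc(M,R)$ and $w\in D(H_\Omega)$. Then $\varphi_yw\in D(H_{G_y})$ and
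\[
Z(\varphi_yw)=\varphi_yZw-m^{-1}(2\nabla\varphi_y\cdot\nabla w+w\,\Delta\varphi_y).
\]
Apply \eqref{eq:hautus} on $G_y$ and take the $L^2$ norm in $y\in\R^d$. By \eqref{eq:grad},
\[
\n w\le K\big(\n{Zw}+\n{bw}\big)+\frac{cK}R\big(\n w+\n{Zw}\big),
\]
where $c$ depends only on $d$. For $R=\max\{1,2cK\}$ we obtain \eqref{eq:hautus} on $\Omega$ with constant $2K+1$. Lemma~\ref{lem:stab} gives (i).

\textbf{(i) $\Rightarrow$ (ii).} The family $\Oc(M,R)$ is exhausting.

\textbf{(ii) $\Rightarrow$ (iii).} Let $K$ be given by Lemma~\ref{lem:nec}. Each $\varphi\in C_c^\infty(\R^d)$ is supported in some member of the family. For $|\theta|=1$, insert $w=e^{i\lambda\theta\cdot\omega}\varphi$ into \eqref{eq:hautus} and let $\lambda\to\infty$. This gives
\[
\n\varphi\le K\big(2\n{\theta\cdot\nabla\varphi}+\n{b_+\varphi}\big).
\]
Let $\varphi$ concentrate on a segment $I$ with direction $\theta$. Since $b_+$ is continuous, we obtain $\n\psi\le K(2\n{\psi'}+\n{b_+\psi})$ in $L^2(I)$ for all $\psi\in H_0^1(I)$. Take $|I|=\ell$, an integer with $\ell\ge4\pi K$, and $\psi(t)=\sin(\pi t/\ell)$. Then $\int_Ib_+^2\ge\ell/(8K^2)$. Letting $\eta\to0$ in Definition~\ref{def:weight} gives \eqref{eq:mean} with $\gamma=1/(8K^2)$.
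\end{proof}

\begin{corollary}\label{cor:decay}
Let $b$ and $b_o$ be regular weights satisfying \eqref{LC}, and consider \eqref{OCP} with Dirichlet conditions. For every $M>0$ there are $R,\mu_0,K>0$ such that the decay estimate \eqref{eq:decay} holds for all $\Omega\in\Oc(M,R)$, $T>0$, $\omega_*\in\R^d$ and $0\le\mu\le\mu_0$.
\end{corollary}
\begin{proof}
Take $R=\max\{R(b,M),R(b_o,M)\}$. Theorem~\ref{thm:D} gives stabilizability. With $J(y_1,y_2)=(0,-b_o(y_1+2y_2))$, the operator $A+JC$ is the closed-loop generator for the weight $b_o$ and $k=1$. Theorem~\ref{thm:D} and passage to adjoints give detectability. Now apply Proposition~\ref{prop:decay}.
\end{proof}

\begin{remark}[A fixed Lipschitz domain]
Let $D$ be any bounded Lipschitz domain, and let $b$ be regular and satisfy \eqref{LC}. Apply Theorem~\ref{thm:D} to $LD$ and rescale space and time by $L$. For all large $L$, the Dirichlet problem
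\[
w_{tt}-\Delta w+b(L\omega)^2\,(2Lw_t+L^2w)=0\quad\text{in }D
\]
is then exponentially stable with rate $k_0L$, where $k_0>0$ does not depend on $L$. For instance, a sufficiently fine triangular array of disjoint discs as in Section~4.1 stabilizes any given bounded planar Lipschitz domain.
\end{remark}

\section{Domain-uniform stabilizability with Neumann boundary conditions}\label{sec:N}
Lemma~\ref{lem:rellich} has no Neumann counterpart, and the conclusion changes completely. In this section $H$ is the Neumann Laplacian.

\begin{thm}[Dependence on the shape]\label{thm:N}
Let $d\ge2$ and consider \eqref{eq:wave} with Neumann conditions.
\begin{itemize}
\item[(i)] There is a bounded $C^1$ domain $D$ with $0\in\partial D$ that has the following property. If a weight $b$ is continuous at $\omega_0$ and $b(\omega_0)=0$, then for no $L>0$ is \eqref{eq:wave} exponentially stabilizable on $\omega_0+LD$ by a bounded feedback.
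\item[(ii)] Let $b$ be a continuous weight and $M,R>0$. Then $(A,B)$ is domain-uniformly stabilizable in $\Oc(M,R)$ if and only if $\inf b>0$.
\end{itemize}
\end{thm}

Periodically corrugated Neumann boundaries are known to guide surface waves, called Rayleigh--Bloch waves \cite{BS,LM}. We use the standing wave at the edge of the band, whose existence is shown by the usual variational argument. We also need a corrector, which expresses that its group velocity vanishes. All functions in this section are real.

For $s>0$ let $f(x)=s\sin^2x$ and $S=\{(x,y):0<x<\pi/2,\ y>f(x)\}$. Let $\mathcal V_+$ and $\mathcal V_-$ consist of the functions in $H^1(S)$ that vanish on $\{x=\pi/2\}$ and on $\{x=0\}$, respectively.

\begin{lemma}[Cell problems]\label{lem:cell}
There are $\Lambda\in(0,1)$, $U\in\mathcal V_+\setminus\{0\}$ and $V\in\mathcal V_-$ with
\begin{align}
\int_S\nabla U\cdot\nabla\psi-\Lambda U\psi&=0&&\text{for all }\psi\in\mathcal V_+,\label{eq:U}\\
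\int_S\nabla V\cdot\nabla\psi-\Lambda V\psi&=\int_S\psi\,\partial_xU-U\,\partial_x\psi&&\text{for all }\psi\in\mathcal V_-.\label{eq:V}
\end{align}
\end{lemma}
\begin{proof}
On an interval of length at most $\pi/2$, a function vanishing at one end satisfies $\int\psi'^2\ge\int\psi^2$. We use this inequality twice.

First, cut $S$ at $y=s+1$. On the upper part, $\int|\nabla\psi|^2\ge\int\psi^2$ for $\psi\in\mathcal V_+$. The lower part is a bounded Lipschitz domain. By Neumann bracketing, the operator associated with $\int_S|\nabla\psi|^2$ on $\mathcal V_+$ has discrete spectrum below $1$. For $\psi=e^{-\kappa y}\cos x$ we find
\[
\int_S|\nabla\psi|^2-\psi^2=\frac1{2\kappa}\int_0^{\pi/2}(\kappa^2\cos^2x-\cos2x)\,e^{-2\kappa f(x)}\,\mathrm dx .
\]
As $\kappa\downarrow0$, this tends to $\int_0^{\pi/2}f(x)\cos2x\,\mathrm dx=-s\pi/8<0$. So there is an eigenvalue $\Lambda<1$ with eigenfunction $U$. It is positive because $U$ is not constant.

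Second, every horizontal slice of $S$ is an interval $(0,\beta)$ with $\beta\le\pi/2$. Hence $\int_S|\nabla\psi|^2\ge\int_S\psi^2$ on $\mathcal V_-$. The left side of \eqref{eq:V} is therefore coercive, and the Lax--Milgram lemma gives $V$.
\end{proof}

Extend $U$ to $\{y>f(x)\}$ by reflections with the symmetries of $\cos x$, that is, evenly about $x=0$ and oddly about $x=\pi/2$. Extend $V$ with the symmetries of $\sin x$, which are also those of $\partial_xU$. Then \eqref{eq:U} and \eqref{eq:V} hold on $\{y>f(x)\}$ for all $H^1$ test functions of bounded support. To see this, fold the test function back onto $S$ with the corresponding signs; the folded function lies in $\mathcal V_+$ or $\mathcal V_-$, respectively.

For $h>0$ define
\[
G_h=\{\omega_d>hf(\omega_1/h)\},\qquad\lambda=\sqrt\Lambda/h,\qquad\mathfrak a(v,\psi)=\int_{G_h}\nabla v\cdot\nabla\psi-\lambda^2v\psi,
\]
and put $U_h(\omega)=U(\omega_1/h,\omega_d/h)$ and $V_h(\omega)=V(\omega_1/h,\omega_d/h)$.

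\begin{lemma}[Localized surface waves]\label{lem:packet}
Let $\varphi\in C_c^\infty(\R^d)$ equal $1$ near some point of $\{\omega_d=0\}$ and satisfy $\partial_d\varphi=0$ near this hyperplane. Put $v_h=\varphi U_h+h(\partial_1\varphi)V_h$. For each $\eta>0$ and all sufficiently small $h$, we have $v_h\ne0$ and
\begin{equation}\label{eq:weak}
|\mathfrak a(v_h,\psi)|\le\eta\n{v_h}\big(\n{\nabla\psi}^2+\lambda^2\n\psi^2\big)^{1/2}\qquad\text{for all }\psi\in H^1(G_h),
\end{equation}
where the norms are taken over $G_h\cap\operatorname{supp}\varphi$.
\end{lemma}
\begin{proof}
For $\psi$ of bounded support, the rescaled cell problems read
\[
\mathfrak a(U_h,\psi)=0,\qquad\mathfrak a(hV_h,\psi)=\int\psi\,\partial_1U_h-U_h\,\partial_1\psi .
\]
We apply the product rule $\mathfrak a(\chi Y,\psi)=\mathfrak a(Y,\chi\psi)+\int\nabla\chi\cdot(Y\nabla\psi-\psi\nabla Y)$ to both terms of $v_h$. The contributions $\pm\int\partial_1\varphi\,(U_h\partial_1\psi-\psi\,\partial_1U_h)$ cancel. We integrate by parts in $\omega_2,\dots,\omega_{d-1}$, on which neither $G_h$ nor $U_h$ depends, and obtain
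\begin{align*}
\mathfrak a(v_h,\psi)={}&-\sum_{j<d}\int(\partial_j^2\varphi)\,U_h\psi+\int\partial_d\varphi\,(U_h\partial_d\psi-\psi\,\partial_dU_h)\\
&+h\int\nabla\partial_1\varphi\cdot(V_h\nabla\psi-\psi\nabla V_h).
\end{align*}
Since $U,V\in H^1(S)$, the $L^2$ norms of $U_h$, $h\nabla U_h$, $V_h$ and $h\nabla V_h$ on $G_h\cap\operatorname{supp}\varphi$ are $O(h^{1/2})$. On $G_h\cap\operatorname{supp}\partial_d\varphi$ they are $o(h^{1/2})$, because there $\omega_d/h\to\infty$. Thus
\[
|\mathfrak a(v_h,\psi)|\le o(h^{1/2})\big(\n{\nabla\psi}+h^{-1}\n\psi\big).
\]
Finally, $v_h=U_h$ near a point of $\{\omega_d=0\}$, so $\n{v_h}\ge ch^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
\emph{The domain.} Start from a smooth bounded domain that agrees with $\{\omega_d>0\}$ on $(-2,2)^d$. For $j\ge1$ let $y_j=(2^{-j},0,\dots,0)$ and $r_j=2^{-j-2}$. The balls $\Bl(y_j,r_j)$ are disjoint. On the hyperplane $\{\omega_d=0\}$, with coordinates $\omega'$, choose smooth functions $0\le\chi_j\le1$ that are supported in $\Bl(y_j,r_j)$ and equal $1$ on $\Bl(y_j,r_j/2)$.

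Apply Lemma~\ref{lem:packet} with $s=\eta=1/j$ and a function $\varphi$ supported in $\Bl(y_j,r_j/2)$. Choose $h=h_j\le1$ so small that \eqref{eq:weak} holds, that $h_j\n{\nabla\chi_j}_\infty\le1$, and that the frequency satisfies $\lambda_j\ge j$. Let $v_j=v_h/\n{v_h}$. We obtain $D$ by replacing the flat piece of the boundary with the graph of
\[
g(\omega')=\sum_{j\ge1}\chi_j(\omega')\,\frac{h_j}j\,\sin^2(\omega_1/h_j).
\]
The terms have disjoint supports and $C^1$ norms $O(1/j)$, so $D$ is a $C^1$ domain. In $\Bl(y_j,r_j/2)$ it agrees with the corrugated half-space on which $v_j$ was constructed. Hence $v_j\in H^1(D)$, and \eqref{eq:weak} holds for all $\psi\in H^1(D)$.

\emph{Quasimodes.} Put $w_j=2\lambda_j^2(H+\lambda_j^2)^{-1}v_j\in D(H)$ and $\zeta_j=v_j-w_j$. Then
\[
\int_D\nabla\zeta_j\cdot\nabla\psi+\lambda_j^2\zeta_j\psi=\int_D\nabla v_j\cdot\nabla\psi-\lambda_j^2v_j\psi\qquad\text{for all }\psi\in H^1(D).
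\]
The choice $\psi=\zeta_j$ and \eqref{eq:weak} give $\lambda_j\n{\zeta_j}\le1/j$. Since $(H-\lambda_j^2)w_j=2\lambda_j^2\zeta_j$, we conclude that
\[
\n{w_j}\to1,\qquad\lambda_j^{-1}\n{(H-\lambda_j^2)w_j}\to0,
\]
and that the measures $w_j^2\,\mathrm d\omega$ converge weakly to the point mass at $0$.

\emph{Conclusion.} Translate, dilate and normalize these functions to obtain quasimodes on $\omega_0+LD$, with $L$ fixed. If $b$ is continuous at $\omega_0$ and \eqref{eq:hautus} holds on this domain for large $\lambda$, then letting $j\to\infty$ gives
\[
1\le K\,b(\omega_0).
\]
Lemma~\ref{lem:nec}, applied to a single domain, now proves (i). Since $D$ is $C^1$, we have $\omega_0+LD\in\Oc(M,R)$ for large $L$ and all $\omega_0$. Domain-uniform stabilizability in $\Oc(M,R)$ therefore implies $\inf b\ge1/K$.

Conversely, if $\inf b>0$, take $u=-b^{-1}(2w_t+w)$. Then $e^tw$ solves the free wave equation. Its norm in $X_\Omega$ grows at most linearly in $t$, with a constant independent of $\Omega$. This proves (ii).
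\end{proof}

\section{Conclusion and outlook}
For Dirichlet waves and regular weights, the interval condition of \cite{GOSW}, read on every line, characterizes domain-uniform stabilizability on all domains that are $M$-Lipschitz on a large enough scale. Actuators and sensors can thus be laid out without knowledge of the boundary, and optimal solutions still obey a uniform spatial decay estimate. For Neumann waves in dimension $d\ge2$, a $C^1$ boundary defeats every layout that leaves a ball uncontrolled.

Since Proposition~\ref{prop:epi} is proved by contradiction, the scale $R(b,M)$ and the decay rates are not explicit. It would be interesting to find their dependence on $M$, and to determine the H\"older exponents $\beta$ for which the Neumann trap can be built with a $C^{1,\beta}$ boundary.

\appendix
\section{Proof of Proposition~\ref{prop:decay}}\label{app:decay}
We follow \cite{GSS,GOSW}. All constants are independent of $\Omega$, $T$ and $\omega_*$.

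First let $\mu=0$. Write $Y=\n{\delta x}_{2\wedge\infty}+\n{\delta p}_{2\wedge\infty}$, and let $E$ be the bracket on the right of \eqref{eq:decay}. Choose uniformly bounded $F$ and $J$ such that $A+BF$ and $A+JC$ are uniformly exponentially stable. Rewrite the state equation with the generator $A+JC$ and the adjoint equation with $(A+BF)^*$. Variation of constants and Young's inequality give
\[
Y\le c\big(\n{C\delta x}_2+\n{B^*\delta p}_2+E\big).
\]
Pairing the two equations in \eqref{eq:error} gives
\[
\n{C\delta x}_2^2+\alpha^{-2}\n{B^*\delta p}_2^2=\big[\scp{\delta x}{\delta p}_X\big]_0^T+\int_0^T\scp{\delta x}{\varepsilon_1}_X-\scp{\varepsilon_3}{\delta p}_X\,\mathrm dt\le EY .
\]
Hence $Y\le cE$.

Now let $|\mu|\le1$. The operator $W_\mu$ is an isomorphism of $X_\Omega$ that preserves $D(A)$, and $W_\mu AW_\mu^{-1}=A+S_\mu$ with
\[
S_\mu(w,v)=\big(0,\ -2\mu\nabla\rho\cdot\nabla w+(\mu^2|\nabla\rho|^2-\mu\Delta\rho)w\big),\qquad\n{S_\mu}\le c|\mu| .
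\]
Taking adjoints gives $W_\mu^*A^*(W_\mu^*)^{-1}=A^*+S_{-\mu}^*$. From $W_\mu B=Be^{\mu\rho}$ and $CW_\mu=e^{\mu\rho}C$ we get $W_\mu BB^*=BB^*W_\mu^*$ and $W_\mu^*C^*C=C^*CW_\mu$. Therefore $\tilde x=W_\mu\delta x$ and $\tilde p=W_\mu^*\delta p$ solve \eqref{eq:error} with the data
\[
W_\mu^*\varepsilon_1+S_{-\mu}^*\tilde p,\qquad W_\mu^*\varepsilon_2,\qquad W_\mu\varepsilon_3+S_\mu\tilde x,\qquad W_\mu\varepsilon_4 .
\]
Apply the estimate for $\mu=0$ and absorb the terms containing $S_{\pm\mu}$ for small $\mu$. The bound on the control follows from $e^{\mu\rho}\delta u=\alpha^{-2}B^*\tilde p$. \qed

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}
All constants are independent of $\Omega$. Let $w\in C_c^\infty(\Omega)$. On a segment $I$ of length $\ell$ we have $|w(t)|^2\le2|w(t')|^2+2\ell\int_I|\nabla w|^2$ for $t,t'\in I$. Multiply by $b(t')^2$, integrate in $t$ and $t'$, and use \eqref{eq:mean}. Summing over parallel segments yields
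\[
\n w^2\le\frac2\gamma\n{bw}^2+2\ell^2\n{\nabla w}^2 .
\]
Hence $\Gamma:=(H+k^2b^2)^{1/2}$ has a uniform positive lower bound. The norm given by $\n{(w,v)}_E^2=\n{\Gamma w}^2+\n v^2$ is uniformly equivalent to that of $X_\Omega$.

The closed-loop generator is $\mathcal A(w,v)=\mathcal A_0(w,v)-(0,2kb^2v)$, where $\mathcal A_0(w,v)=(v,-\Gamma^2w)$. For $z=(w,v)$ put $z_\pm=(v\pm i\Gamma w)/\sqrt2$. This change of variables is unitary for the norm $\n\cdot_E$ and turns $\mathcal A_0$ into $\operatorname{diag}(i\Gamma,-i\Gamma)$. So $\mathcal A_0$ is skew-adjoint, and $\mathcal A$ generates a contraction semigroup.

Let $\lambda\ge0$ and $z\in D(\mathcal A)$. Put $r=\n{(i\lambda-\mathcal A_0)z}_E$ and $y=\mathbf 1_{[\lambda-1,\lambda+1]}(\Gamma)z_+\in D(H)$. The spectral theorem gives
\[
\n{z_+-y}+\n{z_-}\le cr,\qquad\n{(\Gamma^2-\lambda^2)y}\le3mr .
\]
Thus $\n{Zy}\le3r+c\n{by}$. Since $z_++z_-=\sqrt2\,v$, also $\n{by}\le c(\n{bv}+r)$. Applying \eqref{eq:hautus} to $y$, we obtain
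\[
\n z_E\le c\big(r+\n{bv}\big).
\]
With $r'=\n{(i\lambda-\mathcal A)z}_E$ we have $r\le r'+c\n{bv}$ and
\[
2k\n{bv}^2=\operatorname{Re}\scp{(i\lambda-\mathcal A)z}z_E\le r'\n z_E .
\]
It follows that $\n z_E\le cr'$. Complex conjugation gives the same bound for $\lambda<0$.

Any spectrum of $\mathcal A$ on $i\R$ would lie in the boundary of the spectrum and so consist of approximate eigenvalues. Hence $i\R$ lies in the resolvent set, with a resolvent bound independent of $\lambda$ and $\Omega$. By the Gearhart--Pr\"uss theorem \cite{Pruss}, a contraction semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $i\R$. Applying this to the orthogonal direct sum over all $\Omega\in\Oc$ gives stability constants that are independent of $\Omega$. \qed

\end{document}
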